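# Sampling CASHomon Sets Without Classifying Them: The Asymptotically Optimal Cost of Representative Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CASHomon set collects the configurations, across model classes, whose risk is within a tolerance of the unknown optimum. Ewald et al. ask for a representative sample from this set and obtain it by level set estimation (LSE), which classifies every candidate. We determine how much of that cost is necessary. We assume finitely many candidates, Gaussian evaluation noise of known variance, and no candidate exactly on the threshold. For $K$ independent draws with total variation error $\delta$, we prove upper and lower bounds on the expected evaluation cost. They agree up to a factor $1+o(1)$ as $\delta\to0$ with the instance fixed, for every $K=K(\delta)$. One draw costs the average, over the members, of the cost of certifying that member. To first order, no rejection needs certifying until $K$ is of order $\log(1/\delta)$. The optimal sampler may overlook members, and it cancels the resulting bias with a Bernoulli factory. Both exact LSE and rejection sampling with reliable tests can be worse by an unbounded factor.

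**Keywords:** Rashomon Effect · Level-set Estimation · Rejection Sampling · Lower Bounds · Bernoulli Factories

## 1 Introduction

A *CASHomon set* [6] extends the Rashomon set to a search space with several model classes and their hyperparameters. Summaries of such a set, for instance the distribution of a feature's importance, are biased if some members are sampled more often than they should be. Ewald et al. [6, Section 3.2] therefore aim to sample from a proposal distribution conditioned on membership. They reduce this task to *level set estimation* (LSE) with an implicit threshold and solve it with TruVaRImp.

Sampling asks for less than classification. A sample that contains a non-member is impossible under the target distribution, so it must be very rare. A sample that omits a member is an ordinary outcome. Exploiting this asymmetry is difficult, because a cheap test rejects each member with a different, unknown probability, and these differences bias the sample.

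For finite candidate sets with Gaussian noise and no candidate on the threshold, our results are the following.

**(1)** We prove an asymptotic lower bound on the cost of $K$ representative draws, for each fixed instance as the error $\delta$ tends to zero (Section 3). It allows the pointwise costs, heteroscedastic noise and relative tolerances of [6].

**(2)** We give a sampler that attains this bound, including its leading constant, for every $K$ (Section 4).

**(3)** We describe how the optimal cost rises with $K$ to that of exact LSE (Section 5.1).

**(4)** For one uniform draw with unit costs and variances, we prove non-asymptotic bounds for $\delta$ polynomially small in the number of candidates (Section 5.2). Ordinary rejection sampling pays a factor $\log(1/\delta)$ on its rejections, and a modified rejection sampler avoids it.

## 2 Related Work

*Level set estimation and good arms.* Gotovos et al. [8] introduced implicit thresholds, and TruVaRImp combines them with TruVaR [2]. Mason et al. [17, 18] give instance-dependent bounds for recovering the whole near-optimal set. Al Marjani et al. [1] determine the optimal constant for this task as $\delta\to0$. Degenne and Koolen [4] and Garivier and Kaufmann [7] determine it for returning any one near-optimal candidate. These are the closest results to ours. None of them prescribes the distribution of the answer, and we know of no earlier bounds for that problem.

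We use the change-of-measure method [3, 13] and the classical idea of planning a design from a pilot sample [15]. The settling time in Section 5.2 is in the spirit of the unverifiable sample complexity of [12].

*Exact sampling from unknown probabilities.* A Bernoulli factory turns a coin with unknown bias $x$ into one with bias $f(x)$ [14, 19]. Dughmi et al. [5] use factories to sample from distributions that depend continuously on unknown means. Our target is discontinuous, and its support is unknown. The factory we need is a variant of Huber's [9, 10]. Drafting an answer and correcting it from a residual distribution is the maximal-coupling idea also used in speculative decoding [16], where the probabilities involved can be computed. The seed-determined samplers of Section 5.2 are a form of replicable algorithm [11].

## 3 Formalization of Representative Sampling

### 3.1 Background on CASHomon Sets

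There are $n\ge2$ candidates with unknown objective values $c=(c_1,\dots,c_n)$. An evaluation of candidate $i$ costs $\operatorname{cost}_i>0$ and returns an independent $\mathcal N(c_i,\sigma_i^2)$ value, with $\sigma_i>0$ known. Let $\varepsilon_{\rm rel},\varepsilon_{\rm abs}\ge0$, not both zero, and put $\rho=1+\varepsilon_{\rm rel}$. The threshold and the CASHomon set are
$$h(c)=\rho\min_i c_i+\varepsilon_{\rm abs},\qquad G(c)=\{j:c_j\le h(c)\}.$$

We call $c$ *regular* if $\varepsilon_{\rm rel}c_i+\varepsilon_{\rm abs}>0$ and $c_i\ne h(c)$ for all $i$. The first condition always holds for a purely absolute tolerance. For a purely relative tolerance, it says that risks are positive.

A proposal distribution gives candidate $j$ the weight $w_j>0$. For a nonempty set $A$, let $\pi_A$ be $w$ conditioned on $A$.

### 3.2 From Classification to Sampling

A *sampler* evaluates candidates adaptively, may use a random seed, and returns a $K$-tuple of candidates. It must stop almost surely at every regular $c$. Let $\operatorname{err}(c)$ be the total variation distance between the law of its output and $\pi_{G(c)}^K$.

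**Definition 1.** A sampler is *$\delta$-representative* if $\operatorname{err}(c)\le\delta$ for every regular $c$.

Throughout, $\delta\le1/e$ and $\ell=\log(1/\delta)$. The *range* of a tuple is the set of its entries, and $p_A$ denotes the law of the range under $\pi_A^K$. For nonempty sets $S\subseteq A$ and $B$, define
$$\phi(S;A,B)=\begin{cases}\min\{\ell,\ K\log(w(B)/w(A))\}&\text{if }S\subseteq B,\\ \ell&\text{otherwise.}\end{cases}$$
This is the log-likelihood ratio of $A$ against $B$ for a sample with range $S$, truncated at $\ell$. In particular,
$$p_A(S)\,e^{-\phi(S;A,B)}=\max\{\delta\,p_A(S),\ p_B(S)\}.\tag{1}$$

A *design* is a vector $N\in[0,\infty)^n$ of evaluation counts. Its cost and its information against an alternative $c'$ are
$$\operatorname{cost}(N)=\sum_i\operatorname{cost}_iN_i,\qquad I_N(c,c')=\sum_i\frac{N_i(c_i-c_i')^2}{2\sigma_i^2}.$$
For regular $c$, write $G=G(c)$. For nonempty $S\subseteq G$, put
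$$\Gamma_S=\inf\big\{\operatorname{cost}(N): I_N(c,c')\ge\phi(S;G,G(c'))\text{ for all regular }c'\big\},$$
and let
$$\Gamma(c,K,\delta)=\sum_Sp_G(S)\,\Gamma_S.$$
Thus $\Gamma_S$ is the least cost at which the data carry as much evidence against each alternative as the returned sample does, and $\Gamma$ averages this cost over the sample.

**Theorem 1.** *Fix a regular $c$, and let $\delta\to0$ with $K=K(\delta)$ arbitrary. Every family of $\delta$-representative samplers has expected cost at least $(1-o(1))\,\Gamma(c,K,\delta)$ at $c$.*

*The same holds if we only assume $\int\operatorname{err}\,d\Pi\le\delta$ and $\operatorname{err}(c)\to0$, where $\Pi$ is a fixed prior on the regular vectors that gives positive mass to each of their nonempty open subsets.*

The second statement covers guarantees that average over a nondegenerate Gaussian process prior, conditioned on regularity. This includes the block-diagonal Matérn priors of [6]. Along $\delta=2^{-t}$, the condition $\operatorname{err}(c)\to0$ then holds for $\Pi$-almost every $c$.

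## 4 An Optimal Algorithm for Sampling CASHomon Sets

### 4.1 The Draft-and-Repair Algorithm

The sampler guesses the set, drafts a sample from the guess, and collects only the evidence that this draft requires. A draft from a wrong guess may pass with probability far above $\delta$. This is harmless as long as the draft is returned less often than the target distribution demands, because a later step can supply the missing probability.

That step uses a procedure $\textsc{Amplify}(M)$, constructed in Lemma 3. Given a coin with unknown bias $x\le1/(2M)$, it returns 1 with probability exactly $Mx$. We also write
$$I_N^{r}(c,c')=\sum_i\frac{N_i\,(|c_i-c_i'|-r)_+^2}{2\sigma_i^2}.$$

**Algorithm 1 (Draft-and-Repair).** Put $m=\lceil\ell^{3/4}\rceil$ and $r=\ell^{-1/4}$. Every step uses fresh evaluations.

1. *Pilot.* Evaluate every candidate $m$ times, and let $\hat c$ be the vector of means. If $\hat c$ is not regular, replace it by a fixed regular vector. Put $\hat G=G(\hat c)$.
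2. *Draft.* Draw $z\sim\pi_{\hat G}^K$, with range $S$.
3. *Check.* Find a cheapest integer design with $m\le N_i\le\ell^2$ such that
$$I_N^{2r}(\hat c,c')\ge\phi(S;\hat G,G(c'))+\log16\tag{2}$$
for all regular $c'$ with $G(c')\ne\hat G$. The check passes if such a design exists and, when it is evaluated, each mean is within $2r$ of its $\hat c_i$. In that case, return $z$.
4. *Classify.* Estimate the whole set with error probability at most $\delta/2$ (Lemma 4), obtaining $\tilde G$. If $\tilde G=\hat G$, return $z$.
5. *Repair.* Draw $z'\sim\pi_{\tilde G}^K$, with range $S'$. Run $\textsc{Amplify}(1/p_{\tilde G}(S'))$ on the coin "a fresh simulation of Steps 2–3 drafts the range $S'$ and passes the check". If the result is 0, return $z'$. Otherwise repeat this step. After $\lceil4\log(8/\delta)\rceil$ unsuccessful rounds, return the last $z'$.

**Theorem 2.** *Algorithm 1 is $\delta$-representative. At every fixed regular $c$, its expected cost is at most*
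$$\Gamma(c,K,\delta)+O(\ell^{3/4})=(1+o(1))\,\Gamma(c,K,\delta)$$
*as $\delta\to0$, uniformly in $K$. The implied constant depends on the instance.*

*Implementation Notes.* We count evaluations only and make no claim that (2) can be solved efficiently. Section 5.2 gives a sampler for single draws that needs no design optimization.

## 5 Comparison with Classification

We address two questions.

**RQ 1** When is sampling cheaper than LSE?

**RQ 2** What can be saved at finite $\delta$, and does ordinary rejection sampling save it?

### 5.1 Comparison with Level Set Estimation

For $j\in G$ and $i\neq j$, let $g_{ij}=\rho c_i+\varepsilon_{\rm abs}-c_j>0$ be the margin by which $i$ fails to exclude $j$. Define
$$T(S)=\inf\Big\{\operatorname{cost}(N):\frac{\sigma_j^2}{N_j}+\frac{\rho^2\sigma_i^2}{N_i}\le\frac{g_{ij}^2}{2}\ \text{ for all }j\in S,\ i\ne j\Big\},$$
$$T_{\rm LSE}=\inf\big\{\operatorname{cost}(N):I_N(c,c')\ge1\text{ for all regular }c'\text{ with }G(c')\ne G\big\}.$$
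The convex program $T(S)$ is the cost, per unit of $\ell$, of certifying that $S\subseteq G$.

**Corollary 1.** *Fix a regular $c$ and let $\delta\to0$. The optimal expected cost of $K$ draws is*

*(i) $(1+o(1))\,\ell\sum_Sp_G(S)T(S)$ if $K=o(\ell)$;*

*(ii) $(1+o(1))\,\ell\,T_{\rm LSE}$ if $K\ge\ell/\log(1+\min_jw_j/w(G))$.*

For a uniform proposal, the bound on $K$ in (ii) is about $|G|\log(1/\delta)$. The table places the result between the two known ones, which the cited papers prove for unit costs.

| Task | Leading cost, divided by $\log(1/\delta)$ |
|---|---|
| Any one member [4, 7] | $\min_{j\in G}T(\{j\})$ |
| One representative member | $\sum_{j\in G}\pi_G(j)\,T(\{j\})$ |
| $K$ representative members, $1\ll K\ll\ell$ | $T(G)$ |
| The whole set [1] | $T_{\rm LSE}\ge T(G)$ |

As a non-member approaches the threshold, $T_{\rm LSE}$ diverges while $T(G)$ stays bounded. Appendix A gives examples.

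### 5.2 Comparison with Rejection Sampling

In this subsection $K=1$, the proposal is uniform, and $\operatorname{cost}_i=\sigma_i=1$. For $j\notin G$, put $\gamma_j=c_j-h(c)$. The difficulty of acceptances and of rejections is measured by
$$H_{\rm acc}=\frac1{|G|}\sum_{j\in G}\sum_{i\ne j}g_{ij}^{-2},\qquad H_{\rm rej}=\frac1{|G|}\sum_{j\notin G}\gamma_j^{-2}.$$
Let $\gamma$ be the smallest margin in these sums.

Call a sampler *seed-determined* if, for each regular $c$, its output equals some function $\psi_c$ of its seed with probability at least $1-\delta$. Exact LSE at confidence $1-\delta$ followed by a random draw is seed-determined. So is any rejection sampler whose decisions are all correct with probability $1-\delta$, even if it examines only the proposals it needs.

Our modified rejection sampler gives every member exactly the same probability of being rejected. It runs an arbitrary anytime optimizer in the background, on separate evaluations. We assume only that the value of the optimizer's incumbent converges almost surely to the minimum. Let $\tau$ be the number of its evaluations after which that value stays within $\gamma/4$ of the minimum. This settling time does not depend on $\delta$.

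**Algorithm 2 (Equalized Rejection).** Put $\eta_t=(t+5)^{-2}$ and $b_t=\lceil10\cdot4^t\log(2/\eta_t)\rceil$. Run trials until one accepts. A trial draws a uniform candidate $j$ and starts a fresh certifier for it (Lemma 5). It then runs stages $t=1,2,\dots$ until it accepts or rejects $j$:

1. Advance the optimizer by $b_t$ evaluations, and let $i$ be its incumbent.
2. Define a coin that evaluates $i$ and $j$ afresh $b_t$ times each, and shows 1 if the means satisfy $\bar y_j-\rho\bar y_i-\varepsilon_{\rm abs}>2^{-t}$. If $i=j$, the coin always shows 0.
3. With probability $1-\eta_t$, toss the coin and reject on 1. Otherwise, run $\textsc{Amplify}((1-\eta_t)/\eta_t)$ on the coin and reject on 0.
4. Advance the certifier by up to $b_t$ evaluations. If it has halted, accept with probability $\prod_{s>t}(1-\eta_s)$ and reject otherwise.

**Theorem 3.** *In the setting of this subsection, let $c$ be regular and $\delta\le(4n)^{-4}$.*

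*(a) Every $\delta$-representative sampler has expected cost at least $\max\{\ell H_{\rm acc}/16,\ H_{\rm rej}/24\}$.*

*(b) If the sampler is also seed-determined, its expected cost is at least $\ell H_{\rm rej}/64$.*

*(c) Let $\varepsilon_{\rm rel}\le1$. Algorithm 2 is $\delta$-representative and returns all members with exactly equal probability. If all margins $g_{ij}$ and $\gamma_j$ are at most 1, its expected cost is at most an absolute constant times*
$$\ell H_{\rm acc}+(H_{\rm acc}+H_{\rm rej})\log\log(16/\gamma)+\mathbb E\tau.$$

The bounds in (a) and (c) differ only by constants, the iterated logarithm and the settling time. Part (b) shows that removing the factor $\ell$ from $H_{\rm rej}$ requires the output to depend on the evaluation noise.

## 6 Discussion, Limitations and Future Work

At high confidence, Theorems 1 and 2 determine how far the reduction from sampling to classification can be improved. For small samples the gain can be arbitrarily large. For sufficiently large samples, exact LSE is optimal to first order.

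The matching constants are asymptotic, with the candidate set fixed, and the lower-order terms can grow quickly with $n$. In particular, a Gaussian process prior can help greatly at moderate $\delta$, although it does not change the leading term. We treat the exact CASHomon set, whereas the guarantee for TruVaRImp leaves a band around the threshold unclassified. The optimal sampling cost with such a band remains open, as does the extent to which $\mathbb E\tau$ is needed in Theorem 3.

## A Illustrative Examples

Both examples use a uniform proposal, unit costs and variances, and an absolute tolerance $\varepsilon$.

*A near miss.* Let $c=(0,\varepsilon+\gamma)$, so that $G=\{1\}$. Obtaining information $\phi$ against a shift of $c_2-c_1$ by $x$ costs $8\phi/x^2$, split equally between the candidates. The set becomes $\{1,2\}$ after a shift by $\gamma$, and $\{2\}$ after a shift by $2\varepsilon+\gamma$. Hence
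$$\Gamma(c,K,\delta)=8\max\Big\{\frac{\ell}{(2\varepsilon+\gamma)^2},\ \frac{\min\{\ell,K\log2\}}{\gamma^2}\Big\}.$$
One draw therefore costs at most $(2+o(1))\,\ell/\varepsilon^2$, however small $\gamma$ is. In contrast, $T_{\rm LSE}=8/\gamma^2$, and every seed-determined sampler pays at least $\ell/(64\gamma^2)$.

*Evenly spaced risks.* Let $n$ be even, $c_i=i/n$ and $\varepsilon=(n-1)/(2n)$, so that $G=\{1,\dots,n/2\}$. The program for $T(\{j\})$ forces $N_i\ge2/g_{ij}^2$, and it is satisfied by $N_i=4/g_{ij}^2$ with $N_j=\max_{i\ne j}N_i$. Thus
$$T(\{j\})\asymp\sum_{i\ne j}g_{ij}^{-2}\asymp\frac{n^2}{n/2+1-j}.$$
The leading constant is of order $n$ for an arbitrary member, $n\log n$ for a representative member, and at least $n^2$ for the whole set.

## B Analysis

### B.1 Setup and Definitions

Fix a regular $c$. Choose $d>0$ such that every vector within distance $d$ of $c$ is regular and has the set $G$. Distances are in the maximum norm. In Sections B.1–B.3, implied constants may depend on the instance but not on $K$ or $\delta$. *Padding* a design by $t$ means adding $t$ to each entry.

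**Lemma 1.** *A design $N$ satisfies $I_N(c,c')\ge1$ for all regular $c'$ with $S\not\subseteq G(c')$ if and only if it is feasible for $T(S)$.*

*Proof.* A regular $c'$ excludes $j$ exactly when $c_j'>\rho c_i'+\varepsilon_{\rm abs}$ for some $i\ne j$. The infimum of $I_N(c,\cdot)$ over this half-space is
$$\frac{g_{ij}^2}{2(\sigma_j^2/N_j+\rho^2\sigma_i^2/N_i)},$$
with $1/0=\infty$. It is attained at a boundary point $c'$ that changes only coordinates $i$ and $j$ and has $c_j'\ge c_j$. At that point,
$$\varepsilon_{\rm rel}c_i'+\varepsilon_{\rm abs}=(\varepsilon_{\rm rel}c_j'+\varepsilon_{\rm abs})/\rho>0.$$
Ties with the threshold occur only on finitely many hyperplanes, so $c'$ is a limit of regular points of the half-space. ∎

**Lemma 2.**

*(a) If $G(c')\ne G$ and $0\le r\le d/2$, padding by $t$ increases $I_N^r(c,c')$ by at least $td^2/(8\sigma_{\max}^2)$.*

*(b) If $\operatorname{cost}(N)=O(\ell)$ and $I_N(c,c')\ge u$ for some $u\le\ell$, then $I^r_N(c,c')\ge u-O(r\ell)$.*

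*(c) $\ell T(S)\le\Gamma_S\le\ell T(S)+O(\min\{K,\ell\})$. In particular, $\Gamma_S=\Theta(\ell)$.*

*Proof.* For (a), some coordinate of $c'-c$ exceeds $d$ in absolute value. For (b), Minkowski's inequality gives
$$\sqrt{I_N(c,c')}\le\sqrt{I_N^r(c,c')}+r\Big(\sum_i\frac{N_i}{2\sigma_i^2}\Big)^{1/2}.$$
For (c), Lemma 1 handles the constraints with $S\not\subseteq G(c')$. The other constraints have $\phi=O(\min\{K,\ell\})$, and $\phi>0$ implies $G(c')\ne G$. By (a), padding satisfies them. Finally, $T(S)>0$ because $n\ge2$. ∎

The next construction follows Huber's random-walk method [9, 10]. We give the proof because we need the running time bound even when $Mx>1/2$.

**Lemma 3.** *For $M\ge1$ there is a procedure $\textsc{Amplify}(M)$ that tosses a coin of unknown bias $x$ and returns 0 or 1. For every $x\in[0,1]$, its expected number of tosses is at most an absolute constant times $M$. If $Mx\le1/2$, it returns 1 with probability $Mx$.*

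*Proof.* For $t\ge1$, put $M_t=2^{1-1/t}M$, $z_t=M_tx$ and $k_t=t(t+1)$. Run a walk on the integers, starting at 1 in phase 1.

In phase $t$, repeat the following until the walk moves. With probability $1/(1+M_t)$, step up. Otherwise toss the coin, and step down if it shows 1. A step then goes down with probability $z_t/(1+z_t)$ and uses at most $M_t\le2M$ tosses in expectation.

If the walk reaches 0, return 1. If it reaches $k_t$, return 0 with probability $1/2$, and otherwise continue in phase $t+1$.

A simple random walk $X_s$ with any bias leaves $(0,k)$ within $k^2$ expected steps, because $X_s^2-s$ or $(k-X_s)^2-s$ is a submartingale until then. The expected number of tosses is therefore at most $2M\sum_t2^{1-t}k_t^2$.

Suppose $Mx\le1/2$, so that every $z_t\le1$. Consider the process that equals $z_t^{X_s}$ during phase $t$ and equals the returned value after stopping. It is a martingale within each phase. It is also a martingale across phases, since $z_t^{k_t}=\frac12z_{t+1}^{k_t}$. It is bounded and starts at $Mx$, so the returned value has mean $Mx$. ∎

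**Lemma 4.** *There is a procedure that, at every regular $c$, returns a nonempty set equal to $G(c)$ with probability at least $1-\delta/2$, at expected cost $O(\ell)$.*

*Proof.* In round $t\ge1$, evaluate every candidate $2^t$ times. Form the cube around the means with half-width $\sigma_{\max}\sqrt{2^{1-t}\log(4n2^t/\delta)}$. Stop when the cube contains regular vectors and they all have the same set, and return that set.

The cube misses $c$ with probability at most $2^{-t}\delta/2$. Its half-width is below $d/2$ once $2^t$ exceeds a constant multiple of $\ell$. From then on, a round fails to stop only if some mean errs by more than $d/2$, which has probability $O(e^{-\Omega(2^t)})$. ∎

### B.2 Lower Bound

*Proof of Theorem 1.* The second statement implies the first, so we prove the second. We may restrict attention to those $\delta$ for which the expected cost is at most $\Gamma=O(\ell)$.

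Let $N$ be the random vector of evaluation counts, and let $E_S$ be the event that the output has range $S$. Put $\nu=\mathbb E_cN$ and $\nu^S=\mathbb E_c[N\mathbf 1_{E_S}]$. Fix a small $\theta>0$. We show that, for small $\delta$, padding $\nu^S$ by $O(\theta\ell)$ gives information at least $p_G(S)\phi$ against every regular $c'$. Here $\phi=\phi(S;G,G(c'))$, and the constant does not depend on $\theta$. Only the case $\phi>0$ needs an argument, and then $G(c')\ne G$.

If $\|c'-c\|>1/\theta$, padding by $\theta\ell$ alone gives information at least $\ell/(2\theta\sigma_{\max}^2)\ge\ell$.

For the remaining $c'$, cover the ball of radius $1/\theta$ around $c$ by finitely many open cubes of side $\theta$. Split the regular vectors in each cube according to their set $G(\cdot)$. Every nonempty piece is open, so all have prior mass at least some $\mu=\mu(\theta)>0$. Each piece therefore contains a point with error at most $\delta/\mu$.

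Hence there is a regular $c''$ with $\|c''-c'\|\le\theta$, $G(c'')=G(c')$ and $\operatorname{err}(c'')\le\delta/\mu$. By (1) and $\delta\le e^{-\phi}$,
$$\mathbb P_{c''}(E_S)\le(1+1/\mu)\,e^{-\phi}.$$

The log-likelihood ratio of the run under $c$ against $c''$ is $Z=I_N(c,c'')+Y$. Under $c$, the term $Y$ is a stopped martingale with $\mathbb E_cY^2=2I_\nu(c,c'')=O_\theta(\ell)$. Write $P=\mathbb P_c(E_S)$. Since $\mathbb P_{c''}(E_S)=\mathbb E_c[e^{-Z}\mathbf 1_{E_S}]$, Jensen's inequality gives
$$\mathbb E_c[Z\mathbf 1_{E_S}]\ge P\log\frac{P}{\mathbb P_{c''}(E_S)}\ge P\phi-O_\theta(1).$$
Now use $\mathbb E_c|Y|=O_\theta(\sqrt\ell)$ and $|P-p_G(S)|\le\operatorname{err}(c)\to0$. Uniformly in $c'$,
$$I_{\nu^S}(c,c'')\ge p_G(S)\phi-o(\ell).$$
By Lemma 2(b),
$$I_{\nu^S}(c,c')\ge I^\theta_{\nu^S}(c,c'')\ge p_G(S)\phi-O(\theta\ell)-o(\ell).$$
By Lemma 2(a), padding by $O(\theta\ell)$ removes the deficit.

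When $p_G(S)>0$, the padded design divided by $p_G(S)$ is feasible for $\Gamma_S$. Thus
$$p_G(S)\Gamma_S\le\operatorname{cost}(\nu^S)+O(\theta\ell).$$
The events $E_S$ are disjoint, so summing gives $\Gamma\le\operatorname{cost}(\nu)+O(\theta\ell)$. The theorem follows because $\Gamma=\Theta(\ell)$ and $\theta$ is arbitrary. ∎

### B.3 Upper Bound

*Proof of Theorem 2.* **Error.** Condition on the pilot. Replacing $\tilde G$ by $G$ changes the output law by at most $\delta/2$, so we analyze the algorithm with this replacement. If $\hat G=G$, it always returns the draft, which has the target law.

Suppose $\hat G\ne G$. All decisions depend on a tuple only through its range. Given its range, every drawn tuple has the law $w^K$ conditioned on that range, as does the target. It therefore suffices to compare the laws of ranges.

Write $p=p_G$. Let $q(S)$ be the probability that Steps 2–3 return range $S$, and let $|q|=\sum_Sq(S)$. By the Gaussian tail bound, a check with design $N$ passes with probability at most $\exp(-I_N^{2r}(\hat c,c))$. Then (2) and (1) give
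$$q(S)\le\tfrac1{16}\max\{\delta\,p_{\hat G}(S),\ p(S)\}.$$
Let $\mathcal U$ be the family of ranges with $q(S)>p(S)/2$. For these ranges the first term attains the maximum, so
$$q(\mathcal U)\le\delta/16,\qquad p(\mathcal U)\le\delta/8.$$

Let $a(S)$ be the probability that one repair round accepts range $S$, and let $|a|=\sum_Sa(S)$. For $S\notin\mathcal U$, Lemma 3 gives $a(S)=p(S)-q(S)$. For $S\in\mathcal U$, we have $0\le a(S)\le p(S)$. Therefore
$$\tfrac14\le\tfrac12\big(1-p(\mathcal U)\big)\le|a|\le1-|q|+q(\mathcal U).$$
It follows that $(1-|q|)/|a|\ge1-\delta/4$.

Without the limit on the number of rounds, each range $S\notin\mathcal U$ would be returned with probability
$$q(S)+\frac{1-|q|}{|a|}\big(p(S)-q(S)\big)\ge(1-\delta/4)\,p(S).$$
The distance to $p$ would then be at most $\delta/4+\delta/8$. Since $|a|\ge1/4$, all permitted rounds fail with probability at most $\delta/8$. Together with the initial $\delta/2$, the error is at most $\delta$.

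**Cost.** The pilot costs $O(\ell^{3/4})$. Except with probability $O(e^{-\Omega(\ell^{1/4})})$, it satisfies $\|\hat c-c\|\le r$. On this event, for small $\delta$, we have $\hat G=G$ and $I_N^{2r}(\hat c,c')\ge I_N^{3r}(c,c')$.

Take a feasible design for $\Gamma_S$ with cost at most $\Gamma_S+1$. By Lemma 2(a) and (b), padding it by $O(r\ell+m)$ and rounding up makes it feasible in Step 3. The check thus costs at most $\Gamma_S+O(\ell^{3/4})$. Averaging over the draft gives $\Gamma+O(\ell^{3/4})$. The check passes whenever its means are within $r$ of $c$, which again fails with probability $O(e^{-\Omega(\ell^{1/4})})$.

On the exceptional events, every check costs $O(\ell^2)$, and Step 4 costs $O(\ell)$ in expectation. By Lemma 3, the expected number of checks in one repair round is at most
$$\sum_{S':\,p_{\tilde G}(S')>0}p_{\tilde G}(S')\cdot O\big(1/p_{\tilde G}(S')\big)=O(2^n),$$
whatever $\tilde G$ and $K$ are. There are $O(\ell)$ rounds. The exceptional events therefore contribute $O(\ell^3e^{-\Omega(\ell^{1/4})})=o(1)$. ∎

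*Proof of Corollary 1.* By Theorems 1 and 2, it suffices to evaluate $\Gamma$. Part (i) follows from Lemma 2(c).

In (ii), $K\to\infty$, so $p_G(G)\to1$. Every set $B\ne G$ either fails to contain $G$ or has $w(B)\ge w(G)+\min_jw_j$. In both cases $\phi(G;G,B)=\ell$. Hence $\Gamma_G=\ell T_{\rm LSE}$, and the other ranges contribute $o(\ell)$. ∎

### B.4 Bounds at Finite Confidence

In this section all implied constants are absolute.

*Proof of Theorem 3(a) and (b).* Suppose that $c'$ differs from $c$ only in coordinate $i$, by $u\le2g$. Let $t=\lfloor\ell/(8g^2)\rfloor$, and let $E$ be an event of the run on which $N_i\le t$. Then $E$ depends on candidate $i$ only through its first $t$ observations. Their likelihood ratio has second moment $e^{tu^2}\le\delta^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb P_{c'}(E)\le\delta\quad\Longrightarrow\quad\mathbb P_c(E)\le\delta^{1/4}\le\frac1{4n}.\tag{3}$$

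*Acceptances.* Let $j\in G$ and $i\ne j$. Lower $c_i$ by slightly more than $g_{ij}/\rho$. As in Lemma 1, this gives a regular $c'$ that excludes $j$. Apply (3) with $g=g_{ij}$ and $E=\{\text{output}=j,\ N_i\le t\}$. We obtain
$$\mathbb P_c\Big(\text{output}=j,\ N_i\ge\frac{\ell}{8g_{ij}^2}\Big)\ge\frac1{|G|}-\delta-\frac1{4n}\ge\frac1{2|G|}.$$
For each $i$, these events are disjoint in $j$. Summing over $j$ and $i$ gives the bound $\ell H_{\rm acc}/16$.

*Rejections.* Let $j\notin G$. Lower $c_j$ to just below $h(c)$, by $u\le2\gamma_j$. The resulting $c'$ is regular, with $G(c')=G\cup\{j\}$. Let $x$ and $y$ be the probabilities of returning $j$ under $c$ and $c'$. Then $y\ge1/(3|G|)$ and $x\le\delta\le y/4$.

By [13, Lemma 1], the expected evaluation counts, weighted by the Kullback–Leibler divergences of single evaluations, sum to at least the binary divergence $\operatorname{kl}$ between the two probabilities of any event of the run. Hence
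$$\mathbb E_c[N_j]\,\frac{u^2}2\ge\operatorname{kl}(x,y)\ge(\sqrt y-\sqrt x)^2\ge\frac1{12|G|}.$$
Summing over $j\notin G$ gives the bound $H_{\rm rej}/24$.

*Seed-determined samplers.* With the same $j$ and $c'$, let $F$ be the event that $\psi_{c'}(\text{seed})=j$. Its probability does not depend on the objective and is at least $1/(2|G|)-2\delta$. Apply (3) with $g=\gamma_j$ and $E=F\cap\{\text{output}\ne j,\ N_j\le t\}$. Under $c$, the output is $j$ with probability at most $\delta$. Thus
$$\mathbb P_c(N_j>t)\ge\frac1{2|G|}-3\delta-\frac1{4n}\ge\frac1{8|G|}.$$
Summing over $j\notin G$ proves (b). ∎

For part (c), assume $\rho\le2$, and put $\delta'=\delta/(2n)$ and $L=\log\log(16/\gamma)$.

**Lemma 5.** *For each $j$ there is a certifier that halts with probability at most $\delta'$ if $j\notin G$, and almost surely if $j\in G$. In the latter case, if all margins are at most 1, it makes $O\big((\ell+L)\sum_{i\ne j}g_{ij}^{-2}\big)$ evaluations in expectation.*

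*Proof.* Initially every $i\ne j$ is active. In round $s\ge1$, evaluate $j$ and each active candidate $\lceil10\cdot4^s\log(2s^2/\delta')\rceil$ times. Deactivate $i$ if $\rho\bar y_i+\varepsilon_{\rm abs}-\bar y_j>2^{-s}$. Halt when no candidate is active.

Since $1+\rho^2\le5$, a deviation of this statistic by $2^{-s}$ in a given direction has probability at most $\delta'/(2s^2)$. If $j\notin G$, a fixed minimizer is therefore ever deactivated with probability at most $\delta'$.

If $j\in G$, candidate $i$ survives each round with $2^{-s}\le g_{ij}/2$ with probability at most $\delta'<1/16$. Round sizes grow by factors between 3 and 8. So $i$ is evaluated $O((\ell+L)g_{ij}^{-2})$ times in expectation. Candidate $j$ is evaluated at most as often as all the others together. ∎

*Proof of Theorem 3(c).* **Members.** If $j\in G$, the coin in stage $t$ has bias $x\le\eta_t/2$, whatever the incumbent is. By Lemma 3, Step 3 rejects with conditional probability
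$$(1-\eta_t)x+\eta_t\Big(1-\frac{1-\eta_t}{\eta_t}x\Big)=\eta_t.$$
Condition on the certifier's evaluations, which fix the stage in which it halts. The trial then accepts with probability exactly $\prod_{t\ge1}(1-\eta_t)=5/6$, regardless of earlier trials.

**Non-members.** Call a stage *late* if the optimizer has made at least $\tau$ evaluations after Step 1. For $j\notin G$, the statistic in a late stage has mean at least $\gamma_j-\rho\gamma/4\ge\gamma_j/2$. If also $2^{-t}\le\gamma_j/4$, the trial survives Step 3 with probability at most $3\eta_t/2\le1/24$. Thus every trial ends almost surely. By Lemma 5, a trial accepts a non-member with probability at most $\delta'$.

**Error.** Let $Q$ be the expected number of trials, so that $Q\le6n/(5|G|)$. Every member is returned with the same probability $5Q/(6n)$. A non-member is returned with probability at most $Q\delta'\le\delta$. This last probability equals the total variation error.

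**Cost.** Call $b_t$ the *budget* of a stage, and note that $3b_t\le b_{t+1}\le5b_t$. The factory is called with probability $\eta_t$ and then uses $O(1/\eta_t)$ tosses in expectation. Each stage therefore has conditional expected cost $O(b_t)$, and it suffices to bound the sum of the budgets.

Condition on the optimizer's run, which fixes $\tau$.

- The stages that are not late have total budget at most $\tau$. The first late stage has budget at most $5\tau+b_1$.
- A trial with a member has total budget at most $b_1$ plus six times the number of evaluations that its certifier needs.
- In a trial with a non-member $j$, the late stages have expected total budget $O(L\gamma_j^{-2}+b)$, where $b$ is the budget of the first of them. This holds because, once $2^{-t}\le\gamma_j/4$, their expected budgets decrease geometrically with ratio at most $5/24$. Moreover, $b=b_1$ in all such trials except at most one.

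Each candidate is proposed $Q/n\le6/(5|G|)$ times in expectation. Summing these contributions and applying Lemma 5 gives
$$O\big((\ell+L)H_{\rm acc}+LH_{\rm rej}+\mathbb E\tau\big).\qquad∎$$
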